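# How Much Noise Can an Accelerated Zero-Order Method Tolerate under Higher-Order Smoothness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function on $\mathbb R^d$ that has a Lipschitz gradient and Hölder smoothness of order $\beta\ge2$, from values observed with independent Gaussian noise of variance $\Delta^2$. Take the smoothness constants and the distance to a solution equal to one. We prove that for $\Delta\sqrt d\le\varepsilon$ every randomized method needs, up to logarithmic factors,
$$\min\{d^2,\ d\,(\Delta\sqrt d)^{2-2/\beta}\varepsilon^{-2}\}$$
oracle calls to reach a small accuracy $\varepsilon$. Earlier noise-dependent lower bounds are proportional to $\Delta^2$. The smaller power comes from a multiscale random field inside the objective, which acts as additional noise. We apply the bound to the question of Lobanov, Bashirov and Gasnikov about the largest noise compatible with the accelerated complexity $O(d/\sqrt\varepsilon)$. If $d$ exceeds $\varepsilon^{-1/2}$ by a polylogarithmic factor and $2\le\beta\le5/2$, this level is $\varepsilon^{3\beta/(4\beta-4)}/\sqrt d$ up to logarithms, and an accelerated two-point method attains it. For $\beta>5/2$ we confine the level to an explicit interval.

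## 1 Introduction

A gradient-free method is usually judged by three quantities: the number $N$ of iterations, the number $T$ of oracle calls, and the largest noise level $\Delta$ under which it still reaches accuracy $\varepsilon$. For smooth convex problems in high dimension, exact function values allow $T=O(d/\sqrt\varepsilon)$, and this is optimal [2]. It is natural to ask how much noise can be added before this complexity is lost, and how the answer depends on the smoothness of the objective.

Lobanov, Bashirov and Gasnikov [1] studied this question for an accelerated method with a kernel gradient approximation. For batch size $B=O(d)$ and $\beta\ge7/3$ they obtain the level $\varepsilon^{3/2}/\sqrt d$. They observe that it does not improve with $\beta$, and they suggest that it may be nearly optimal for smooth functions. For larger batches they state the level $\varepsilon^{3/4+1/(\beta-1)}\sqrt B/d$. They leave the optimality of these levels open.

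The restriction to $\varepsilon^{3/2}/\sqrt d$ does not come from bias. It comes from the variance that the nonlinear part of the objective contributes to a finite difference along a random direction. This variance is created by the method's own randomization, so one might hope to remove it by variance reduction or by a better design of queries. We show that, at the order allowed by the smoothness class, no method with fewer than about $d^2$ calls can remove it.

### 1.1 Our contribution

In this subsection the smoothness constants and the initial distance equal one, and logarithmic factors are suppressed.

- For every $\beta\ge2$ and $\Delta\sqrt d\le\varepsilon$ we prove the lower bound $\min\{d^2,\ d(\Delta\sqrt d)^{2-2/\beta}\varepsilon^{-2}\}$ (Theorem 4.1). It holds for adaptive randomized methods with unrestricted queries.
- For $2\le\beta\le3$ and $\Delta\sqrt d\le\varepsilon^{\beta/2}$ the minimax complexity is $d\varepsilon^{-1/2}+d(\Delta\sqrt d)^{2-2/\beta}\varepsilon^{-2}$, provided this is at most $d^2$ (Corollary 4.3). It is attained in $O(\varepsilon^{-1/2})$ iterations.
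- We bound the maximum noise level from both sides for all budgets between $d/\sqrt\varepsilon$ and $d^2$ (Corollary 4.4). Table 1 gives the result for the accelerated budget. The level is determined for $2\le\beta\le5/2$, and the impossibility bound is new for $2\le\beta<4$.

| Smoothness | Best exponent stated in [1] | Attainable | Cannot be lowered past |
|---|---|---|---|
| $2\le\beta\le\frac52$ | $\frac34+\frac1{\beta-1}$ | $\frac34+\frac3{4(\beta-1)}$ | $\frac34+\frac3{4(\beta-1)}$ |
| $\frac52\le\beta\le3$ | $\frac34+\frac1{\beta-1}$ | $\frac54$ | $\frac34+\frac3{4(\beta-1)}$ |
| $3\le\beta\le4$ | $\frac34+\frac1{\beta-1}$ | $\frac34+\frac1{\beta-1}$ | $\frac34+\frac3{4(\beta-1)}$ |
| $\beta\ge4$ | $\frac34+\frac1{\beta-1}$ | $\frac34+\frac1{\beta-1}$ | $\frac34+\frac1\beta$ |

*Table 1. Exponents $p$ in the noise level $\Delta=\varepsilon^p/\sqrt d$ for $T\asymp d/\sqrt\varepsilon$ and $d\ge\varepsilon^{-1/2}\,\mathrm{polylog}(d/\varepsilon)$. A smaller exponent means more noise.*

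### 1.2 Related works

**Upper bounds and noise levels.** Kernel approximations go back to Polyak and Tsybakov [3] and were developed in [4, 5]. Admissible levels of adversarial errors are studied in [6, 7]. Impossibility results for such errors hide the objective behind the error. They do not apply to independent centered noise, which can be averaged out.

**Lower bounds.** Shamir [8] proved bounds of order $d^2\Delta^2/\varepsilon^2$. Rajaraman and Han [9] went beyond this for Lipschitz convex functions by making the minimizer visible only in a tube around an unknown subspace. For $\beta>2$ and unit noise, Loginov et al. [7] proved $\min\{d^{5/2}\varepsilon^{-2},\ d^2\varepsilon^{-2-2/\beta},\ d^2L\varepsilon^{-3}\}$. These bounds scale with the noise variance, and in Table 1 they give at best the exponent $3/4+1/\beta$. For exact values, Dorn et al. [2] proved $d\min\{d,\sqrt{LR^2/\varepsilon}\}$. Our bound concerns the range between the exact and the strongly noisy regimes.

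**Techniques.** We take from [9] the unknown Gaussian linear relation between two blocks of variables, and the idea of discarding the directions a method has learned. The case $\Delta\sqrt d>\varepsilon$ of Theorem 4.1 is a version of the tube bounds of [7, 9], included because it follows from the same proof. The new ingredients are the field of Section 3 and the bound on the information that passes through it. That bound adapts random partitions of unity, used for Lipschitz extension by Lee and Naor [10], and random binning kernels [11]. Our upper bound combines known tools: acceleration under a growth condition [12, 1], the Poincaré inequality on the sphere [5], and a fixed difference stencil as in [7].

### 1.3 Paper organization

Section 2 states the problem. Section 3 describes the random field. Section 4 contains the lower bound, the method and their consequences. Section 5 discusses the results, and Section 6 concludes. Standard facts and two proofs are in the appendix.

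## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms. The set $\mathbb B(r)$ is the closed ball of radius $r$ about the origin. We fix $\beta\ge2$ and put $q=\lceil\beta\rceil-1$. Positive constants $c,C$ depend only on $\beta$ and may change from line to line.

We consider the problem $f^*=\min_{x\in\mathbb R^d}f(x)$.

### 2.1 Assumptions on the objective function

**Assumption 1.** The function $f$ is convex, has a minimizer $x^*\in\mathbb B(R)$, and satisfies, for all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad \|D^qf(x)-D^qf(x')\|\le L_\beta\|x-x'\|^{\beta-q}.$$
For $\beta=2$ we take $L_\beta=L$.

The second inequality implies the Taylor remainder condition of [1], so our lower bound also applies to the class considered there. Both constants enter through
$$\omega(t)=\min\{Lt^2,\ L_\beta t^\beta\},\qquad\text{which satisfies}\qquad \omega(st)\ge s^2\omega(t)\quad(s\ge1).\tag{1}$$

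### 2.2 Assumptions on the oracle

**Assumption 2.** A call at $x\in\mathbb R^d$ returns $f(x)+\xi$, where $\xi\sim\mathcal N(0,\Delta^2)$ is independent of the past.

A method chooses its queries and its output $\hat x$ as measurable functions of a random seed and the previous answers. Let $T^*(\varepsilon,\Delta)$ be the least number of calls with which some method guarantees $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for all $f$ satisfying Assumption 1. The **maximum noise level** for a budget $T$ is
$$\Delta^*(T)=\sup\{\Delta:\ T^*(\varepsilon,\Delta)\le T\}.$$

Our upper bound also holds for noise of the kind used in [1]. It suffices that, given the past, the noises of a batch have second moments at most $\Delta^2$ and are independent of the random directions of that batch.

### 2.3 The main idea

A random field in dimension $d$ can fluctuate by about $\omega(t)/\sqrt d$ over distances $t$ and still respect the smoothness constraints. We superpose such fields at all scales above the radius $h$ defined by $\omega(h)=\Delta\sqrt d$. Differences with a step below $h$ are then limited by the oracle noise, and differences with a larger step are limited by the field.

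Convexity requires the field to vary only along strongly curved directions, while the minimizer is determined by nearly flat ones. We hide the flat subspace. With fewer than about $d^2$ calls, a method cannot move along most flat directions without also moving through the field.

## 3 A Smooth Random Field That Masks a Linear Term

Suppose we observe $\langle u,z_i\rangle+W(y_i)+\xi_i$ for $i\le T$, where $W$ is a centered Gaussian field. Let $K$ be the covariance matrix of $(W(y_i))_i$, and let $Z$ have rows $z_i$. The Fisher information about $u$ is $Z^\top(K+\Delta^2I)^{-1}Z$. The next theorem bounds its trace for every design in which $z_i$ is a Lipschitz function of $y_i$.

**Theorem 3.1 (Masking field).** *For all integers $n\ge1$ and $M\ge2$ there is a centered Gaussian field $G$ on $\mathbb R^n$, with smooth paths, that has the following properties.*

*(a) For $k\ge0$ and $\rho\ge1$, with $C_k$ depending only on $k$,*
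$$\Big(\mathbb E\sup_{y\in\mathbb B(\rho)}\|D^kG(y)\|^2\Big)^{1/2}\le C_kM^{2k+2}\sqrt{n\log(2+\rho)}.$$

*(b) Let $W(y)=\sum_{j=0}^J\alpha_jG_j(y/t_j)$, where $t_j=2^{-j}$, $\alpha_j>0$, and the $G_j$ are independent copies of $G$. Suppose $T^2(31/32)^M\le t_J^4$. If $y_i,z_i\in\mathbb R^n$ satisfy $\|z_i\|\le3$ and $\|z_i-z_{i'}\|\le5\|y_i-y_{i'}\|$ for all $i,i'\le T$, then*
$$\operatorname{tr}\big[Z^\top(K+\Delta^2I)^{-1}Z\big]\le CT\Big(\sum_{j=0}^J\frac{t_j^2}{\alpha_j^2}+\frac{t_J^2}{\Delta^2}\Big).$$

Part (b) requires no separation between the points. It therefore covers repeated queries, stencils of any order and reuse of earlier samples. Without the field, the trace could be of order $T/\Delta^2$. The proof is in Appendix B.

## 4 Main Results

### 4.1 Lower bound

**Theorem 4.1 (Lower bound).** *Let $d\ge C$, $0<\varepsilon\le c\,\omega(R)$ and $\Delta>0$. Define $h$ and $\ell$ by*
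$$\omega(h)=\min\{\Delta\sqrt d,\ \varepsilon\},\qquad \ell=\log(dR/h).\tag{2}$$
*Then*
$$T^*(\varepsilon,\Delta)\ge c\,\min\Big\{\frac{d^2}{\ell},\ \frac{d^2\Delta^2R^2}{\ell^{4q+12}\,\varepsilon^2h^2}\Big\}.\tag{3}$$

For $\Delta\sqrt d\le\varepsilon$ the radius $h$ shrinks with the noise. The second term of (3) then equals, apart from the logarithm,
$$\frac{dR^2}{\varepsilon^2}\min\big\{L\Delta\sqrt d,\ L_\beta^{2/\beta}(\Delta\sqrt d)^{2-2/\beta}\big\}.\tag{4}$$

*Proof.* Replacing $f(x)$ by $f(Rx)/\omega(R)$, we may assume $R=1$ and $\min\{L,L_\beta\}=1$. Then $t^\beta\le\omega(t)\le t^2$ for $t\le1$. In particular,
$$h\le\varepsilon^{1/\beta},\qquad \Delta\ge h^\beta/\sqrt d.\tag{5}$$
Put $n=\lfloor d/2\rfloor$ and write $x=(a,b)\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, our functions ignore the last coordinate. Suppose that a method is $\varepsilon$-accurate with $T$ calls, where $T$ is at most the right side of (3). We derive a contradiction.

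**Step 1: the random objective.** Let $A$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, and let $u\sim\mathcal N(0,I/(400n))$. Put $y=b-Aa$ and
$$F(x)=\tfrac12\|y\|^2+W(y)+\mu\big(\tfrac12\|a\|^2-\psi(y)\langle u,a\rangle\big).\tag{6}$$
Here $A,u,W$ are independent, and $\mu=C_2\varepsilon$ with $C_2$ fixed in Step 2. Let $\chi:\mathbb R^k\to[0,1]$ denote a fixed smooth function of the squared norm that equals $1$ on $\mathbb B(2)$ and $0$ outside $\mathbb B(3)$. Its derivatives are bounded independently of the dimension $k$. We distinguish two cases.

*Case 1: $\Delta\sqrt d\le\varepsilon$.* Take $\psi\equiv1$, and take $W$ from Theorem 3.1(b) with
$$h\le t_J<2h,\qquad M=\lceil C\ell\rceil,\qquad \alpha_j=\frac{\omega(t_j)}{\Lambda\sqrt d},\qquad \Lambda=C\ell^{2q+6}.$$
Since $T\le d^2$, the constant in $M$ can be chosen so that $T^2(31/32)^M\le t_J^4$. Define
$$w_j=\frac1{\Lambda\sqrt d}\max_{k\le q+1}\ \sup_{\mathbb B(12/t_j)}\|D^kG_j\|.$$
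We have $J+1\le C\ell$. By Theorem 3.1(a), the constant in $\Lambda$ can be chosen so that $\mathbb E\sum_jw_j\le1/100$.

*Case 2: $\Delta\sqrt d>\varepsilon$.* Take $W=0$, $w_j=0$ and $\psi(y)=\chi(y/s)$, where $s=h\sqrt{C_2/c_0}$ and $c_0$ is a small constant. By (1) and (2),
$$\mu\le c_0\,\omega(s).\tag{7}$$

For $\varepsilon\le c$ we have $\mu\le1$ and, by (5), $s\le1$. In both cases the event
$$\mathcal E=\Big\{\|A\|\le3,\ \ \|u\|\le\tfrac1{10},\ \ \textstyle\sum_jw_j\le\tfrac14\Big\}$$
has probability at least $0.9$ when $d\ge C$.

**Step 2: on $\mathcal E$, the function $F$ extends to an admissible objective.** For $x\in\mathbb B(3)$ we have $y\in\mathbb B(12)$.

In Case 1, the $j$-th summand of $W$ has $k$-th derivative at most $w_j\omega(t_j)t_j^{-k}$ on $\mathbb B(12)$, for $k\le q+1$. Hence $\|\nabla W\|\le1/4$ and $\|\nabla^2W\|\le1/4$ there.

In Case 2, the term $\mu\psi(y)\langle u,a\rangle$ is linear in $a$. Its second derivative in an increment $(\dot a,\dot y)$ is at most, in absolute value,
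$$\frac{C\mu}{s^2}\|\dot y\|^2+\frac{C\mu}{s}\|\dot a\|\|\dot y\|\le\frac\mu2\|\dot a\|^2+\frac12\|\dot y\|^2.$$
Here we used $\mu\le c_0s^2$ and fixed $c_0$ small enough.

In both cases the Hessian form of $F$ is at least $\frac\mu2(\|\dot a\|^2+\|\dot y\|^2)$. Since $\|\dot x\|^2\le19(\|\dot a\|^2+\|\dot y\|^2)$, the function $F$ is $\mu/40$-strongly convex on $\mathbb B(3)$. It is stationary at $x^*=(u,\ Au+y^*)$, where $y^*$ is the fixed point of the contraction $-\nabla W$ on $\mathbb B(1/4)$. In Case 2 this means $y^*=0$. We have $\|x^*\|\le0.65$.

Next we bound the smoothness of $\chi(x)F(x)$ on the whole space. Suppose a function has $k$-th derivatives at most $\omega(t)t^{-k}$ for all $k\le q+1$, where $t\le1$. Then its Hessian is at most $1$. Its $q$-th derivative changes over a distance $r$ by at most
$$\omega(t)t^{-q}\min\{2,r/t\}\le2L_\beta r^{\beta-q}.$$
By the product rule, $\chi F$ is a linear combination of such functions whose coefficients have total absolute value at most $C$. The polynomial part has $t=1$. The summands of $W$ have $t=t_j$ and coefficients $Cw_j$. By (7), the term containing $\psi$ in Case 2 has $t=s$. Hence $\|\nabla^2(\chi F)\|\le C_1$ and $D^q(\chi F)$ has Hölder constant at most $C_1L_\beta$, where $C_1$ does not depend on $C_2$.

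Let $\Psi(x)=\psi_0(\|x\|^2)$, where $\psi_0$ is smooth and convex, vanishes on $(-\infty,1]$, and has slope $1$ on $[4,\infty)$. Then $\Psi$ is convex and $\nabla^2\Psi=2I$ outside $\mathbb B(2)$. Its derivatives of orders $2,\dots,q+1$ are bounded by $C$. Define
$$f=c_1(\chi F+C_1\Psi).\tag{8}$$
This function is convex on $\mathbb B(2)$ because $F$ is. It is convex outside $\mathbb B(2)$ because $C_1\nabla^2\Psi$ dominates there. For a small $c_1\le1$, independent of $C_2$, it satisfies Assumption 1 with minimizer $x^*$.

Strong convexity on $\mathbb B(2)$, and convexity along rays from $x^*$, give
$$f(x)-f^*\ge\frac{c_1\mu}{80}\min\{\|x-x^*\|^2,1\}.$$
Choose $C_2$ so that the right side is at least $4\varepsilon$ whenever $\|x-x^*\|\ge1/100$. Let $\hat a$ be the first block of the output. Markov's inequality, applied for each $(A,u,W)\in\mathcal E$, yields
$$\mathbb P\big(\|\hat a-u\|<\tfrac1{100}\big)\ge\tfrac34\cdot0.9>0.6.\tag{9}$$
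Here and below we run the method on (8) for all $(A,u,W)$ and do not condition on $\mathcal E$.

A call to $f$ at $x\in\mathbb B(3)$ can be simulated from a noisy value of $F(x)$. Multiply the answer by $c_1\chi(x)\le1$, add $c_1C_1\Psi(x)$, and add independent Gaussian noise of variance $(1-c_1^2\chi(x)^2)\Delta^2$. Calls outside $\mathbb B(3)$ need no information about $F$. We may therefore assume that the method queries $F$ at points $x_i=(a_i,b_i)\in\mathbb B(3)$, $i=1,\dots,T$. Let $\tau$ consist of its seed and all answers. Put $x_0=0$ and $y_i=b_i-Aa_i$.

**Step 3: few flat directions are learned.** We claim that, with probability at least $0.9$, there is an orthogonal projector $\Pi$ of rank $m\ge n/2$, determined by $(A,\tau)$, such that
$$\|\Pi(a_i-a_{i'})\|\le5\|y_i-y_{i'}\|\qquad(0\le i,i'\le T).\tag{10}$$

Start with $\Pi=I$. While (10) fails, take the first violating pair and add $a_i-a_{i'}$ to the kernel of $\Pi$. Let $\mathcal B$ be the event that this happens at least $k=\lceil n/2\rceil$ times. Outside $\mathcal B$ the claim holds.

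First let $\mathbb Q$ be the law under which $A$ and $\tau$ are independent with their original marginals. Fix $\tau$ and a list of $k$ pairs. Denote the corresponding differences of queries by $(v_r,v_r')$, and put
$$\delta_r=\operatorname{dist}\big(v_r,\operatorname{span}(v_1,\dots,v_{r-1})\big).$$
The list can be selected only if $\|v_r'-Av_r\|<\delta_r/5$ for every $r$. Given $Av_1,\dots,Av_{r-1}$, the vector $Av_r$ is Gaussian with covariance $\delta_r^2I/n$. By (A.1), the $r$-th condition has conditional probability at most $(e/25)^{n/2}\le e^{-n}$. Therefore
$$\mathbb Q(\mathcal B)\le(T+1)^{2k}e^{-nk}\le e^{-n^2/4}.$$

To return to the true law, we bound the mutual information $I(A;\tau)$. Theorem 3.1(a) gives $\mathbb E\sup_{\mathbb B(\rho)}W^2\le C\log(2+\rho)$. Apply this with $\rho=3(1+\|A\|)$, conditionally on $A$. Since $\mathbb E\|A\|^4\le C$, we get $\mathbb E\sup_{\mathbb B(3)}F^2\le C$. The chain rule, the Gaussian maximum entropy bound and (5) now give
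$$I(A;\tau)\le I(A,u,W;\tau)\le\tfrac T2\log(1+C/\Delta^2)\le CT\ell.$$
By (A.2), $\mathbb P(\mathcal B)\le4(CT\ell+\log2)/n^2$. This is at most $0.1$, because $T\le cd^2/\ell$ and $d\ge C$.

**Step 4: the remaining directions carry little information.** Fix $(A,\tau)$ outside $\mathcal B$. Let $Z_0$ have rows $\psi(y_i)a_i$, put $Z=Z_0\Pi$, and let $K$ be the prior covariance matrix of $W$ at the points $y_i$. We claim that
$$\operatorname{tr}\big[Z^\top(K+\Delta^2I)^{-1}Z\big]\le C\ell^{4q+12}\,\frac{Th^2}{\Delta^2}.\tag{11}$$

In Case 1, inequality (10) allows us to apply Theorem 3.1(b) with $z_i=\Pi a_i$. By (1) and (2), $\omega(t_j)\ge(t_j/h)^2\Delta\sqrt d$, so $t_j/\alpha_j\le\Lambda h^2/(t_j\Delta)$. Since $\sum_jt_j^{-2}\le\frac43h^{-2}$ and $t_J<2h$, we obtain (11).

In Case 2, $K=0$, and the $i$-th row of $Z$ vanishes unless $\|y_i\|\le3s$. By (10) with $i'=0$, every row has norm at most $15s\le Ch$. This again gives (11).

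**Step 5: the posterior of $u$.** For fixed $A$ and seed, the density of the answers given $(u,W)$ is a product of Gaussian densities. Once the answers are fixed, so are the queries. Integrating out $W$ therefore gives the same likelihood as for a nonadaptive design. By (6), the law of $u$ given $(A,\tau)$ is Gaussian with precision matrix
$$400nI+\mu^2Z_0^\top(K+\Delta^2I)^{-1}Z_0.$$

Condition also on $(I-\Pi)u$. Then $\Pi u$ is Gaussian on the range of $\Pi$, and its precision matrix is the compression of the matrix above to that range. By (11) and the second term of (3), with $c$ small, its trace is at most $400nm+n^2\le804m^2$. Inequality (A.1) gives
$$\mathbb P\big(\|\hat a-u\|<\tfrac1{100}\ \big|\ A,\tau\big)\le(804e\cdot10^{-4})^{m/2}\le2^{-m}.$$
The unconditional probability is thus at most $0.1+2^{-n/2}$, which contradicts (9). ∎

### 4.2 An accelerated method

Let $m_0=\lceil q/2\rceil$, and let $\nu_1,\dots,\nu_{m_0}$ solve the Vandermonde system
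$$\sum_{j=1}^{m_0}\nu_jj^{2r-1}=\mathbf 1\{r=1\},\qquad r=1,\dots,m_0.$$
Writing $\tilde f$ for the oracle's answers, define for a unit vector $\mathbf e$
$$\mathbf g(x,\mathbf e)=\frac d{2h}\sum_{j=1}^{m_0}\nu_j\big(\tilde f(x+jh\mathbf e)-\tilde f(x-jh\mathbf e)\big)\,\mathbf e.$$
For $\beta\le3$ this is the ordinary two-point difference.

> **Algorithm 1.** Input: $N,B,h$. Put $x_0=z_0=0$, $\gamma_k=\frac{k+1}{16L}$ and $\Gamma_k=\frac{k(k+1)}{32L}$. For $k=0,\dots,N-1$:
>
> 1. Set $y_k=(\Gamma_kx_k+\gamma_kz_k)/\Gamma_{k+1}$.
> 2. Let $\mathbf g_k$ be the average of $\mathbf g(y_k,\mathbf e_i)$ over $B$ independent uniform unit vectors $\mathbf e_i$.
> 3. Set $x_{k+1}=y_k-\mathbf g_k/(4L)$ and $z_{k+1}=z_k-\gamma_k\mathbf g_k$.
>
> Return $x_N$.

**Theorem 4.2 (Upper bound).** *Let $d\ge2$ and $0<\varepsilon\le LR^2$. Suppose that $h>0$ satisfies one of the conditions*
$$\text{(i)}\ \ \beta\le3\ \text{ and }\ Lh^2\le\varepsilon,\qquad\qquad\text{(ii)}\ \ R\,\omega(h)/h\le c\,\varepsilon.$$
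*Then Algorithm 1, with $N=\lceil C\sqrt{LR^2/\varepsilon}\rceil$ and a suitable $B$, is $\varepsilon$-accurate and uses*
$$T\le C\Big(d\sqrt{\frac{LR^2}\varepsilon}+\frac{dR^2}{\varepsilon^2}\cdot\frac{\omega(h)^2+d\Delta^2}{h^2}\Big)\tag{12}$$
*oracle calls.*

*Proof.* Fix $x$ and put $p(v)=\frac1{2h}\sum_j\nu_j(f(x+jhv)-f(x-jhv))$. This function is odd, and
$$\nabla p(v)=\tfrac12\sum_j\nu_jj\,\big(\nabla f(x+jhv)+\nabla f(x-jhv)\big).$$
Expand $\nabla f$ about $x$ to degree $q-1$. The odd terms cancel by symmetry, and the even terms of positive degree cancel by the choice of $\nu_j$. Using also the Lipschitz bound on $\nabla f$, we obtain
$$\|\nabla p(v)-\nabla f(x)\|\le\delta_0:=C\omega(h)/h\qquad(\|v\|\le1).$$

By (A.4), $\mathbb E\mathbf g(x,\mathbf e)$ is the average of $\nabla p$ over the unit ball. The noiseless part of $\mathbf g$ has second moment at most $2d(\|\nabla f(x)\|+\delta_0)^2$. The noise part of a batch average has mean zero and second moment at most $Cd^2\Delta^2/(Bh^2)$.

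Under (i), let $\Phi(x)$ be the average of $f$ over $x+\mathbb B(h)$, and put $\delta=0$. Then $\Phi$ is convex and $L$-smooth, $\mathbb E\mathbf g=\nabla\Phi$, and $f\le\Phi\le f+\varepsilon/2$. Under (ii), let $\Phi=f$ and $\delta=\delta_0$.

In both cases the bias relative to $\nabla\Phi$ is at most $\delta$, and $\|\nabla f-\nabla\Phi\|\le\delta_0$. For $B\ge Cd$ it follows that, given the past,
$$\mathbb E\|\mathbf g_k\|^2\le2\|\nabla\Phi(y_k)\|^2+\sigma^2,\qquad\sigma^2=3\delta^2+\frac{Cd}B\cdot\frac{\omega(h)^2+d\Delta^2}{h^2}.$$
Take
$$B=\Big\lceil Cd+\frac{CNd\,(\omega(h)^2+d\Delta^2)}{L\varepsilon h^2}\Big\rceil.$$
Lemma C.1 gives $\mathbb E\Phi(x_N)-\Phi(x^*)\le\varepsilon/2$. Under (ii) this uses $N^2\delta^2/L\le CR^2\delta^2/\varepsilon$, which is a small multiple of $\varepsilon$. Hence $\mathbb Ef(x_N)-f^*\le\varepsilon$, and $T=2m_0NB$ satisfies (12). ∎

### 4.3 Oracle complexity and the maximum noise level

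**Corollary 4.3 (Minimax complexity).** *In the setting of Theorem 4.1, suppose that $\beta\le3$ and that the radius in (2) satisfies $Lh^2\le\varepsilon$. Put*
$$\mathcal T=d\sqrt{\frac{LR^2}\varepsilon}+\frac{d^2\Delta^2R^2}{\varepsilon^2h^2}.$$
*Then $c\,\ell^{-C}\min\{d^2,\mathcal T\}\le T^*(\varepsilon,\Delta)\le C\,\mathcal T$.*

*Proof.* The upper bound is Theorem 4.2(i), since $\omega(h)^2\le d\Delta^2$. The lower bound combines Theorem 4.1 with Fact A.5. ∎

For $2<\beta\le3$ the hypothesis holds whenever $\Delta\sqrt d\le\omega(\sqrt{\varepsilon/L})$, and the second term of $\mathcal T$ is then (4). For $\beta=2$ it holds at every noise level, and
$$\mathcal T\asymp d\sqrt{\frac{LR^2}\varepsilon}+\frac{d^{3/2}LR^2\Delta}{\varepsilon^2}+\frac{d^2LR^2\Delta^2}{\varepsilon^3}.$$

**Corollary 4.4 (Maximum noise level).** *Let $\beta\ge2$, $L=L_\beta=R=1$, $\varepsilon\le c$ and $\ell_0=\log(d/\varepsilon)$. Suppose $Cd/\sqrt\varepsilon\le T\le d^2/\ell_0^C$, and put $\eta=\varepsilon\sqrt{T/d}$. Then*
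$$c\,\eta\min\Big\{\eta^{\frac1{\beta-1}},\ \max\{\varepsilon^{\frac12},\varepsilon^{\frac1{\beta-1}}\}\Big\}\ \le\ \sqrt d\,\Delta^*(T)\ \le\ \ell_0^C\,\eta\min\Big\{\eta^{\frac1{\beta-1}},\ \varepsilon^{\frac1\beta}\Big\}.$$

*Proof.* For the left inequality, let $h$ be a small constant times the minimum on the left. It satisfies condition (i) of Theorem 4.2 if $\beta\le3$, and condition (ii) if $\beta>3$. If $\Delta\sqrt d\le c\eta h$, then
$$\frac{\omega(h)^2+d\Delta^2}{h^2}\le c\eta^2,$$
so the right side of (12) is at most $T$.

For the right inequality, suppose that $D=\Delta\sqrt d$ is at least $S\eta\min\{\eta^{1/(\beta-1)},\varepsilon^{1/\beta}\}$, where $S\ge1$. The radius in (2) is $h=\min\{D,\varepsilon\}^{1/\beta}$. Therefore
$$D/h=\max\{D^{1-1/\beta},\ D\varepsilon^{-1/\beta}\}\ge\sqrt S\,\eta,$$
which gives $d^2\Delta^2/(\varepsilon^2h^2)\ge ST$. Since $\eta\ge\varepsilon$, we have $h^\beta\ge\varepsilon^2$, and so $\ell\le C\ell_0$. For $S=\ell_0^C$, Theorem 4.1 gives $T^*(\varepsilon,\Delta)>T$. ∎

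Table 1 is the case $T\asymp d/\sqrt\varepsilon$, in which $\eta\asymp\varepsilon^{3/4}$.

## 5 Discussion and Further Work

Throughout this section $L=L_\beta=R=1$, the budget lies in the range of Corollary 4.4, and logarithms are suppressed.

For $\beta=2$, the level $\varepsilon^{3/2}/\sqrt d$ is optimal, as suggested in [1]. This is so even for independent Gaussian noise and an unlimited number of iterations. For every $\beta>2$ that level can be raised by a power of $\varepsilon$. Up to $\beta=5/2$ the best possible level is reached without a kernel.

Corollary 4.4 also describes the effect of batching. With $N\asymp\varepsilon^{-1/2}$ iterations and batch size $B$, we have $\eta\asymp\varepsilon^{3/4}\sqrt{B/d}$. For $2\le\beta<5/2$ and $Cd\le B\le d\varepsilon^{\beta-5/2}$, the maximum level is
$$\frac1{\sqrt d}\Big(\frac{\varepsilon^{3/2}B}d\Big)^{\frac\beta{2\beta-2}}.$$
It grows faster than the $\sqrt B$ obtained from averaging alone, because a larger batch also permits a larger radius.

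For all $\beta$, the large-batch level stated in [1] equals $\eta\,\varepsilon^{1/(\beta-1)}/\sqrt d$. No method can improve it by more than a factor $\varepsilon^{-1/(\beta(\beta-1))}$. The derivation in [1] also needs $h\lesssim\varepsilon^{3/4}\sqrt{B/d}$, which its choice of $h$ violates when $B\asymp d$ and $\beta>7/3$. Theorem 4.2(ii) attains the stated level without this restriction.

We have not determined the maximum level for $\beta>5/2$. The remaining gap is between the radius $\max\{\varepsilon^{1/2},\varepsilon^{1/(\beta-1)}\}$, up to which we control the bias, and the radius that the lower bound permits. Budgets above $d^2$ also require other arguments, since Step 3 no longer prevents a method from learning the hidden subspace. We have not optimized the logarithmic factors.

## 6 Conclusion

At small noise levels, the nonlinear part of a smooth convex objective limits every zero-order method in high dimension. It forces a complexity term of order $\Delta^{2-2/\beta}$ in the noise. For $2\le\beta\le5/2$ this term determines, up to logarithms, the largest noise under which the accelerated complexity is retained. For larger $\beta$, our bounds limit how far the levels of [1] can be improved.

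# APPENDIX

## A Auxiliary Facts and Results

**A.1 Gaussian small balls.** If $X$ is Gaussian in $\mathbb R^m$ with precision matrix $P$, then for every $v$,
$$\mathbb P(\|X-v\|\le r)\le\big(e\,r^2\operatorname{tr}P/m^2\big)^{m/2}.\tag{A.1}$$
Indeed, the density is at most $(\operatorname{tr}P/(2\pi m))^{m/2}$, and the ball has volume at most $(2\pi er^2/m)^{m/2}$.

**A.2 Change of measure.** Let $\mathbb P$ be the joint law of $(X,Y)$, and let $\mathbb Q$ be the product of its marginals. Data processing gives, for every event $\mathcal B$,
$$\mathbb P(\mathcal B)\log\frac1{\mathbb Q(\mathcal B)}\le I(X;Y)+\log2.\tag{A.2}$$

**A.3 Gaussian suprema.** Let $X$ be a continuous centered Gaussian process on a subset of $\mathbb B(\rho)\subset\mathbb R^m$. Suppose $\mathbb EX_v^2\le s^2$ and $\mathbb E(X_v-X_{v'})^2\le s^2\|v-v'\|^2$. Dudley's entropy bound and Gaussian concentration give
$$\big(\mathbb E\sup_vX_v^2\big)^{1/2}\le Cs\sqrt{m\log(2+\rho)}.\tag{A.3}$$

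**A.4 Integration on the sphere.** Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $v$ be uniform in the unit ball. For an odd $C^1$ function $p$, the divergence theorem and the Poincaré inequality give
$$d\,\mathbb E[p(\mathbf e)\mathbf e]=\mathbb E\nabla p(v),\qquad\mathbb Ep(\mathbf e)^2\le\frac{\mathbb E\|\nabla p(\mathbf e)\|^2}{d-1}.\tag{A.4}$$

**A.5 Exact values** ([2], Theorem 2.1 and Corollary 2.2). Let $\varepsilon'\le LR^2/32$. Suppose a randomized method with exact values finds an $\varepsilon'$-solution with probability at least $2/3$ for every $L$-smooth convex quadratic with a minimizer in $\mathbb B(R)$. Then it needs at least $\frac d{4096}\min\{d,\sqrt{LR^2/\varepsilon'}\}$ calls.

These quadratics satisfy Assumption 1, and noise can be simulated from exact values. By Markov's inequality, the bound with $\varepsilon'=3\varepsilon$ applies to $T^*(\varepsilon,\Delta)$.

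## B Proof of Theorem 3.1

**A random partition of unity.** Fix a smooth $1$-periodic function $\theta_1:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac12-\frac1{2M}]$ and $0$ on $[\frac12,1-\frac1{2M}]$, with $|\theta_1^{(k)}|\le C_kM^k$. Put $\theta_0=1-\theta_1$. For $r\le M$, draw independent $g_r\sim\mathcal N(0,I_n)$ and $s_r$ uniform on $[0,1]$. For $\sigma\in\{0,1\}^M$ define
$$\phi_\sigma(y)=\prod_{r=1}^M\theta_{\sigma_r}(\langle g_r,y\rangle+s_r).$$
These functions are nonnegative and sum to one. We call $\sigma$ *active* at $y$ if $\phi_\sigma(y)>0$. The partition has two properties.

**(P1)** For fixed $y$, the number $N(y)$ of active indices satisfies $\mathbb EN(y)^2\le e^3$.

Indeed, the $M$ phases are independent and uniform modulo $1$. Each lies in $\{0<\theta_1<1\}$ with probability at most $1/M$, and only then does it double the number of active indices. Hence $\mathbb EN(y)^2\le(1+3/M)^M$.

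**(P2)** If $\|y-y'\|\ge1$, then $y$ and $y'$ have a common active index with probability at most $(31/32)^M$.

To see this, fix $r$. Modulo $1$, the phase at $y$ is uniform and independent of the phase difference $\langle g_r,y'-y\rangle$. This difference, taken modulo $1$, has density at least $1-2\sum_{k\ge1}e^{-2\pi^2k^2}\ge\frac12$. Both flat intervals of $\theta_1$ have length at least $1/4$. So with probability at least $1/32$, $\theta_1$ equals $1$ at the first phase and $0$ at the second. This excludes a common active index, and these events are independent over $r$.

**The field.** Let $(\phi'_{\sigma'})$ be an independent copy of the partition, and let $\Omega$ be the probability space of the two partitions. In the Hilbert space $\mathcal H=L^2(\Omega;\mathbb R^{4^M})$ define
$$\varphi(y)=\big(\phi_\sigma(y)\,\phi'_{\sigma'}(y/2)\big)_{\sigma,\sigma'}.$$
Let $G$ be the centered Gaussian field with covariance $\langle\varphi(y),\varphi(y')\rangle_{\mathcal H}$. The partitions only define this deterministic covariance. They are not part of the randomness of $G$.

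**Proof of (a).** At each point of $\Omega$, the vector $\varphi(y)$ is a tensor product of $2M$ vectors of the form $(\theta_0,\theta_1)$, each of norm at most one. A derivative of order $k$ along unit vectors $v_1,\dots,v_k$ is a sum of $(2M)^k$ tensor products. The norm of each is at most $C_kM^k$ times a product of $k$ factors $|\langle g_r,v_i\rangle|$, where $g_r$ belongs to either partition. Hence $\varphi$ is a smooth $\mathcal H$-valued map, and
$$\|D^k\varphi(y)[v_1,\dots,v_k]\|_{\mathcal H}\le C_kM^{2k}.$$

The covariance is smooth, so $G$ has a version with smooth paths. Consider the process $(y,v)\mapsto D^kG(y)[v,\dots,v]$ on $\mathbb B(\rho)\times\mathbb B(1)$. By the last display for orders $k$ and $k+1$, it satisfies the hypotheses of (A.3) with $m=2n$ and $s=C_kM^{2k+2}$. By polarization, its supremum bounds $\sup_y\|D^kG(y)\|$ up to a factor depending only on $k$. This proves (a).

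**Proof of (b).** We represent the vectors $z_i$ as a telescoping sum over scales.

For a scale $t\ge t_J$ and an index $\sigma$, let $z_{\sigma,t}=z_i$, where $i$ is the least index such that $\sigma$ is active at $y_i/t$. Put $z_{\sigma,t}=0$ if there is no such $i$. Let $\rho_t$ be the largest value of $\|z_i-z_{i'}\|$ over pairs for which $y_i/t$ and $y_{i'}/t$ have a common active index. By (P2) and the hypotheses,
$$\mathbb E\rho_t^4\le(5t)^4+6^4T^2(31/32)^M\le Ct^4.\tag{B.1}$$
Define $z'_{\sigma',t}$ and $\rho_t'$ in the same way from the second partition. Put
$$\bar z_i^{\,j}=\mathbb E\sum_\sigma\phi_\sigma(y_i/t_j)\,z_{\sigma,t_j}\quad(0\le j\le J),\qquad\bar z_i^{\,-1}=0.$$
If $\sigma$ is active at $y_i/t$, then $\|z_{\sigma,t}-z_i\|\le\rho_t$. Hence
$$\|z_i-\bar z_i^{\,J}\|\le\mathbb E\rho_{t_J}\le Ct_J.\tag{B.2}$$

Call a pair $(\sigma,\sigma')$ *used* at level $j$ if, for some $i$, the index $\sigma$ is active at $y_i/t_j$ in the first partition and $\sigma'$ is active at $y_i/(2t_j)$ in the second. For used pairs set
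$$\zeta_j(\sigma,\sigma')=z_{\sigma,t_j}-z'_{\sigma',2t_j}\quad(j\ge1),\qquad\zeta_0(\sigma,\sigma')=z_{\sigma,1}.$$
Set $\zeta_j(\sigma,\sigma')=0$ for all other pairs. Each partition sums to one, and the two have the same law. Therefore
$$\bar z_i^{\,j}-\bar z_i^{\,j-1}=\mathbb E\sum_{\sigma,\sigma'}\phi_\sigma(y_i/t_j)\,\phi'_{\sigma'}\big(y_i/(2t_j)\big)\,\zeta_j(\sigma,\sigma').\tag{B.3}$$

For $j\ge1$, a used pair satisfies $\|\zeta_j(\sigma,\sigma')\|\le\rho_{t_j}+\rho'_{2t_j}$, by comparison with the vector $z_i$ at which it is used. For $j=0$ the bound is $3=3t_0$. The number of used pairs is at most $\sum_iN(y_i/t_j)\,N'(y_i/(2t_j))$, where $N'$ counts active indices in the second partition. By (P1), (B.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\sigma,\sigma'}\|\zeta_j(\sigma,\sigma')\|^2\le CTt_j^2.\tag{B.4}$$

Finally, define $U:\mathcal H^{J+1}\times\mathbb R^T\to\mathbb R^T$ by
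$$U(f_0,\dots,f_J,v)_i=\sum_{j=0}^J\alpha_j\langle f_j,\varphi(y_i/t_j)\rangle_{\mathcal H}+\Delta v_i.$$
Then $UU^*=K+\Delta^2I$. Since $U^*(UU^*)^{-1}U$ is an orthogonal projector, every $w$ satisfies
$$(Uw)^\top(K+\Delta^2I)^{-1}(Uw)\le\|w\|^2.$$

By (B.3), the $r$-th column of $Z$ equals $Uw$ for the following $w$. Take $f_j$ to be the $r$-th coordinate of $\zeta_j/\alpha_j$, and $v_i$ to be the $r$-th coordinate of $(z_i-\bar z_i^{\,J})/\Delta$. Summing the last inequality over the columns and using (B.2) and (B.4) proves (b). ∎

## C Accelerated Descent with Biased Estimates

The following is a version of the analyses in [12, 1]. We include its short proof for the parameters of Algorithm 1.

**Lemma C.1.** *Let $\Phi$ be convex and $L$-smooth, and let $\|x^*\|\le R$. Suppose that, given the past,*
$$\|\mathbb E\mathbf g_k-\nabla\Phi(y_k)\|\le\delta,\qquad\mathbb E\|\mathbf g_k\|^2\le2\|\nabla\Phi(y_k)\|^2+\sigma^2.$$
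*Suppose also that $\delta=0$ or that $x^*$ minimizes $\Phi$. Then the iterates of Algorithm 1 satisfy*
$$\mathbb E\Phi(x_N)-\Phi(x^*)\le3\Big(\frac{16LR^2}{N^2}+\frac{N(\sigma^2+N\delta^2)}L\Big).$$

*Proof.* Write $v=\nabla\Phi(y_k)$, and take expectations conditionally on the past. Smoothness and the inequality $\delta\|v\|\le\|v\|^2/4+\delta^2$ give
$$\mathbb E\Phi(x_{k+1})\le\Phi(y_k)-\frac{\|v\|^2}{8L}+\frac{\delta^2}{4L}+\frac{\sigma^2}{32L}.$$
The update of $z_k$ gives
$$\tfrac12\mathbb E\|z_{k+1}-x^*\|^2\le\tfrac12\|z_k-x^*\|^2-\gamma_k\langle v,z_k-x^*\rangle+\gamma_k\delta\|z_k-x^*\|+\gamma_k^2\big(\|v\|^2+\tfrac{\sigma^2}2\big).$$
Since $\Gamma_{k+1}=\Gamma_k+\gamma_k$, convexity and the definition of $y_k$ give
$$\Gamma_{k+1}\Phi(y_k)\le\Gamma_k\Phi(x_k)+\gamma_k\Phi(x^*)+\gamma_k\langle v,z_k-x^*\rangle.$$

Put $V_k=\Gamma_k(\Phi(x_k)-\Phi(x^*))+\frac12\|z_k-x^*\|^2$. Multiply the first inequality by $\Gamma_{k+1}$ and add the other two. Because $\gamma_k^2\le\Gamma_{k+1}/(8L)$, the terms with $\|v\|^2$ have a nonpositive sum.

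If $\delta>0$, then $x^*$ minimizes $\Phi$, and therefore
$$\gamma_k\delta\|z_k-x^*\|\le V_k/N+N\gamma_k^2\delta^2/2.$$
We obtain
$$\mathbb EV_{k+1}\le\big(1+\mathbf 1\{\delta>0\}/N\big)V_k+\Gamma_{k+1}(\sigma^2+N\delta^2)/L.$$
Iterate from $V_0\le R^2/2$, use $(1+1/N)^N\le3$, and divide by $\Gamma_N\ge N^2/(32L)$. ∎
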